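# Divergences between Decomposable Models from a Single Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Piatkowski, Petitjean and Webb showed that the alpha-beta divergence between two decomposable models, along with a more general functional, can be computed exactly in time exponential only in the treewidth of a chordal graph containing both models. We give a shorter, self-contained proof. The divergence is usually treated as five cases, but for every choice of parameters it is the corner entry of one partition function whose factors are commuting $3\times3$ matrices. The general functional is another entry of such a partition function. Both are therefore obtained by summing out the variables one at a time, with no junction tree, no clique marginals and no separate treatment of disconnected graphs. We also recover, and slightly improve, the special bound that holds when both parameters are zero.

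## 1 Introduction

Model selection and the detection of distributional change both call for the divergence between two high-dimensional distributions. A divergence is a sum over exponentially many states, so an efficient exact method has to exploit structure. Such methods exist for the Kullback-Leibler (KL) divergence between Bayesian networks (Moral, Cano and Gómez-Olmedo 2021) and for several divergences between suitably structured circuits (Vergari et al. 2021).

For decomposable models (DMs), Lee et al. (2023a) cover the whole $\alpha\beta$-family, from which the KL, Hellinger and chi-squared divergences are obtained. They also cover the following functional.

**Definition 1 (Functional $\mathcal F$).** Let $\mathbb P=\prod_C\mathbb P_C$ and $\mathbb Q=\prod_C\mathbb Q_C$ be DMs, each factorized over its own maximal cliques. Let $L$ be a function that turns products into sums. Suppose each $f\in\{g,h,g^*,h^*\}$ acts factor by factor: $f[\prod_C\mathbb P_C]=\prod_C f[\mathbb P_C]$, where $f[\mathbb P_C]$ is a real function of the variables in $C$. Then

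$$
\mathcal F(\mathbb P,\mathbb Q)=\sum_{x}g[\mathbb P](x)\;h[\mathbb Q](x)\;L\big(g^*[\mathbb P](x)\,h^*[\mathbb Q](x)\big).
$$

Their proof takes the divergence apart, first by case, then by term and then by clique, and reassembles it from junction tree beliefs. In this paper we keep it whole. Its summand is one entry of a matrix that factorizes just as the models do, so the distributive law applies to it directly. This gives their result at full strength (Theorem 5).

The closest earlier idea is the expectation semiring (Eisner 2002), which our construction contains as a special case. Section 6 says which ingredients are borrowed and what is simplified. The proofs of Theorems 1–4 are in the appendix.

## 2 Background and Notation

### 2.1 Chordal Graphs

A graph on $V=\{1,\dots,n\}$ is *chordal* if it has no induced cycle of length four or more. Its treewidth $\omega(\mathcal G)$ is then the size of its largest clique minus one.

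We use one standard fact (Rose, Tarjan and Lueker 1976). The vertices of a chordal graph can be ordered, in time linear in the size of the graph, so that the later neighbours of each vertex form a clique. This is called a *perfect elimination ordering*. Every maximal clique consists of its first vertex and that vertex's later neighbours, so there are at most $n$ maximal cliques. There are also at most $n\,\omega(\mathcal G)$ edges.

### 2.2 Decomposable Models (DMs)

Each $v\in V$ carries a variable $x_v$ with at most $k$ values, where $k\ge2$. The joint state space is $\mathcal X$. A *table* with *scope* $C\subseteq V$ is a function of $x_C=(x_v:v\in C)$, stored as an array. We also regard it as a function on $\mathcal X$.

A DM $\mathbb P$ is given by a chordal graph $\mathcal G_{\mathbb P}$ and a conditional probability table $\mathbb P_C$ for each maximal clique $C$, with $\mathbb P=\prod_C\mathbb P_C$. Only this product form will be used. As in Lee et al. (2023a), the models are strictly positive.

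### 2.3 Cost Model

We charge unit time for an arithmetic operation or comparison, for an evaluation of $\exp$, $\log$ or $L$, and for an entry of $f[\mathbb P_C]$ or $f[\mathbb Q_C]$.

Multiplying two tables, or summing variables out of one, is a *scan* over the $t$ variables involved. A scan takes time $O(k^t)$, indexing included. Indeed, it consists of $t$ nested loops that update array offsets by fixed strides, with at most $k+\dots+k^t\le2k^t$ iterations in all, and setting up the strides takes time $O(t^2)$.

## 3 $\alpha\beta$-Divergence between DMs

**Definition 2 ($\alpha\beta$-divergence; Cichocki, Cruces and Amari 2011).** For $p,q>0$ and $\alpha\beta(\alpha+\beta)\ne0$, let

$$
d^{\alpha,\beta}(p,q)=\frac{\alpha p^{\alpha+\beta}+\beta q^{\alpha+\beta}-(\alpha+\beta)p^\alpha q^\beta}{\alpha\beta(\alpha+\beta)},\tag{1}
$$

and extend this to all $(\alpha,\beta)\in\mathbb R^2$ by continuity. The $\alpha\beta$-divergence is

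$$
D^{\alpha,\beta}(\mathbb P,\mathbb Q)=\sum_{x\in\mathcal X}d^{\alpha,\beta}\big(\mathbb P(x),\mathbb Q(x)\big).
$$

The five cases listed by Lee et al. (2023a, Definition 3) are (1) and its four limiting forms, as computed by Cichocki et al. One formula covers them all.

**Theorem 1.** *For all real $\alpha,\beta$ and all $p,q>0$,*

$$
d^{\alpha,\beta}(p,q)=q^{\alpha+\beta}\Big[e^{\log(p/q)\,J_{\alpha,\beta}}\Big]_{13},
\qquad\text{where}\quad
J_{\alpha,\beta}=\begin{pmatrix}0&1&0\\0&\alpha&1\\0&0&\alpha+\beta\end{pmatrix}.
$$

For example, at $(\alpha,\beta)=(1,0)$ the corner entry of $e^{uJ_{1,0}}$ is $ue^u-e^u+1$, which gives the KL summand $p\log(p/q)-p+q$. At the origin the exponential series terminates:

$$
e^{uJ_{0,0}}=\begin{pmatrix}1&u&u^2/2\\0&1&u\\0&0&1\end{pmatrix}.\tag{2}
$$

The benefit of the exponential is that it factorizes. List the maximal cliques of $\mathcal G_{\mathbb P}$, followed by those of $\mathcal G_{\mathbb Q}$, as $C_1,\dots,C_m$. A shared clique appears twice, and $m\le2n$. Given a matrix $J$ and real tables $w_i,u_i$ with scope $C_i$, define the matrix-valued partition function

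$$
Z=\sum_{x\in\mathcal X}\prod_{i=1}^m\psi_i(x),
\qquad \psi_i(x)=w_i(x)\,e^{u_i(x)J}.\tag{3}
$$

**Theorem 2.** *Both $D^{\alpha,\beta}(\mathbb P,\mathbb Q)$ and $\mathcal F(\mathbb P,\mathbb Q)$ are entries of $Z$, under the following choices.*

| Target | $(w_i,u_i)$ on a clique $C$ of $\mathcal G_{\mathbb P}$ | $(w_i,u_i)$ on a clique $C$ of $\mathcal G_{\mathbb Q}$ | $J$ | Entry |
|---|---|---|---|---|
| $D^{\alpha,\beta}$ | $(1,\ \log\mathbb P_C)$ | $(\mathbb Q_C^{\alpha+\beta},\ -\log\mathbb Q_C)$ | $J_{\alpha,\beta}$ | $Z_{13}$ |
| $\mathcal F$ | $(g[\mathbb P_C],\ L(g^*[\mathbb P_C]))$ | $(h[\mathbb Q_C],\ L(h^*[\mathbb Q_C]))$ | $J_{0,0}$ | $Z_{12}$ |

Theorem 2 includes $\alpha=\beta=0$. At that point, however, Lee et al. prove a bound that depends only on the treewidths of the two individual models. We recover it as well.

**Theorem 3.** *$D^{0,0}(\mathbb P,\mathbb Q)$ can be computed in time $O(n^2k^{\omega+1})$, where $\omega=\max(\omega(\mathcal G_{\mathbb P}),\omega(\mathcal G_{\mathbb Q}))$.*

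## 4 Computing the Partition Function $Z$

**Definition 3 (Computation graph).** A *computation graph* of $\mathbb P$ and $\mathbb Q$ is a chordal graph $\mathcal H$ on $V$, connected or not, that contains both $\mathcal G_{\mathbb P}$ and $\mathcal G_{\mathbb Q}$.

As in Lee et al. (2023a), such a graph is taken as given. Any triangulation of $\mathcal G_{\mathbb P}\cup\mathcal G_{\mathbb Q}$ will do.

The scopes in (3) are cliques of $\mathcal H$, and they cover $V$. The values of the $\psi_i$ lie in the commutative ring of real polynomials in $J$. Ordinary variable elimination (Dechter 1999; Aji and McEliece 2000) therefore applies. We prove the form that we need.

**Theorem 4.** *Let $\mathcal H$ be a chordal graph on $V$. Let $\psi_1,\dots,\psi_m$ be tables whose scopes are cliques of $\mathcal H$ covering $V$, with values in a commutative ring whose operations take constant time. Then $\sum_x\prod_i\psi_i(x)$ can be computed in time $O((m+n)\,k^{\omega(\mathcal H)+1})$.*

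## 5 Computational Complexity

**Theorem 5 (Main theorem).** *Let $\mathbb P$ and $\mathbb Q$ be DMs on $n$ variables, each with at most $k$ values. Let $\mathcal H$ be a computation graph, and let $\omega=\max(\omega(\mathcal G_{\mathbb P}),\omega(\mathcal G_{\mathbb Q}))$.*

1. *$\mathcal F(\mathbb P,\mathbb Q)$, and $D^{\alpha,\beta}(\mathbb P,\mathbb Q)$ for any real $\alpha,\beta$, can be computed exactly in time $O(n\,k^{\omega(\mathcal H)+1})$.*
2. *$D^{0,0}(\mathbb P,\mathbb Q)$ can also be computed exactly, without $\mathcal H$, in time $O(n^2k^{\omega+1})$.*

*Proof.* The matrix $J$ is triangular and $3\times3$, so its Jordan decomposition, and hence each $e^{uJ}$, takes constant time to compute. The $m\le2n$ tables of Theorem 2 can thus be built in time $O(nk^{\omega+1})$, and $\omega\le\omega(\mathcal H)$. Applying Theorem 4 to them gives part 1. Part 2 is Theorem 3. ∎

Lee et al. write their bounds for $k=2$. They are $O(n\,2^{\omega(\mathcal H)+1})$ for $\mathcal F$ and for $(\alpha,\beta)\ne(0,0)$, and $O(n^2\omega\,2^{\omega+1})$ at the origin. Theorem 5 contains both. It also extends the first bound to the origin and removes the factor $\omega$ from the second.

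**Remark 1.** The elimination never divides, so the weights $w_i$ may be zero or negative. In particular, part 1 extends to the divergence between models that have zeros and a common support. Setting $w_i=u_i=0$ at each zero table entry restricts the sum to that support.

## 6 Comparison with Earlier Proofs

**The original proof.** Lee et al. (2023a) rewrite each of the five cases in terms of three auxiliary functionals, and then encode two of these as instances of $\mathcal F$ (their Theorems 1, 3 and 4). Our Theorems 1 and 2 replace those steps.

They next expand $\mathcal F$ into clique sums, transfer the sums to $\mathcal H$, invoke junction tree calibration to obtain all clique marginals, and correct those marginals when $\mathcal H$ is disconnected (their Theorems 5–7). We need only a total sum, so the short induction behind our Theorem 4 replaces all of this, including the cited calibration theorem. The later paper of Lee et al. (2023b) keeps the original route.

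Expanding the square at the origin is their idea. Our Theorem 3 replaces their four types of term and four cases of overlap with one conditional expectation.

**The semiring route.** The shortest alternative we know can be assembled from older tools. The functional $\mathcal F$ is a first-order moment of an additive function. Such moments can be computed by propagating pairs of tables (Lauritzen and Nilsson 2001; Eisner 2002; Ilić, Stanković and Todorović 2011), as surveyed by Djurić, Ilić and Stanković (2012). The upper-left $2\times2$ block of (2) gives exactly Eisner's expectation semiring. For $\mathcal F$ alone, our argument is that method in matrix form, and we claim no improvement on it.

The gain over this route concerns the divergence. The expectation semiring supplies the sums $\sum\mathbb P^a\mathbb Q^b$ and $\sum\mathbb P^a\mathbb Q^b\log(\mathbb P/\mathbb Q)$. One must still distinguish the five cases and, in four of them, combine several such sums by a formula specific to the case. In the fifth, the bound in part 1 requires a second-order semiring (Li and Eisner 2009). Placing $0,\alpha,\alpha+\beta$ on the diagonal of $J$ removes the case distinction and the recombination, and a single elimination returns the divergence itself.

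Two other approaches also work formula by formula. Vergari et al. (2021) compose product, power and logarithm operations on circuits, into which the models would first have to be compiled. Zhou, Stanojević and Hale (2026, Appendix A) reduce Rényi quantities to partition functions for models with a common graph.

**The matrix identity.** Functions of bidiagonal matrices tabulate divided differences (Opitz 1964), and Reps and Rall (2003) use this arithmetic to compute divided differences of programs. In that language, Theorem 1 says that $d^{\alpha,\beta}(p,q)$ is the second divided difference of $t\mapsto p^tq^{\alpha+\beta-t}$ at $0,\alpha,\alpha+\beta$. Our proof of it uses the commutation argument of Parlett (1976). What we add is the use of this identity to make the $\alpha\beta$-divergence factorize, which we have not seen elsewhere.

## 7 Conclusion

The tractability of the $\alpha\beta$-divergence and of $\mathcal F$ between DMs follows from one matrix identity and the distributive law. The additional bound at the origin follows from expanding a square. The argument uses only the product form of the two models, so it applies equally to unnormalized ones. Away from the origin, the cost is still governed by the treewidth of the computation graph, which can be much larger than that of either model.

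## Appendix

### A Proof of Theorem 1

Put $s=\alpha+\beta$, $u=\log(p/q)$, $J=J_{\alpha,\beta}$ and $E=e^{uJ}$. The matrix $E$ is upper triangular with diagonal $1,e^{\alpha u},e^{su}$. The entries $(1,2)$, $(2,3)$ and $(1,3)$ of the equation $EJ=JE$ give

$$
\alpha E_{12}=e^{\alpha u}-1,\qquad
\beta E_{23}=e^{su}-e^{\alpha u},\qquad
sE_{13}=E_{23}-E_{12}.
$$

Hence

$$
\alpha\beta s\,E_{13}=\alpha e^{su}+\beta-s\,e^{\alpha u}.
$$

Multiplying by $q^s$ turns the right side into the numerator of (1). This proves the theorem when $\alpha\beta s\ne0$. Since $q^sE_{13}$ is continuous in $(\alpha,\beta)$ on all of $\mathbb R^2$, it is the continuous extension of (1). ∎

### B Proof of Theorem 2

Let $W=\prod_iw_i$ and $U=\sum_iu_i$. Since $e^{aJ}e^{bJ}=e^{(a+b)J}$,

$$
Z=\sum_x W(x)\,e^{U(x)J}.
$$

For the first row of the table, $W=\mathbb Q^{\alpha+\beta}$ and $U=\log(\mathbb P/\mathbb Q)$. So $Z_{13}=D^{\alpha,\beta}(\mathbb P,\mathbb Q)$ by Theorem 1.

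For the second row, Definition 1 gives $W=g[\mathbb P]\,h[\mathbb Q]$ and $U=L(g^*[\mathbb P]\,h^*[\mathbb Q])$. So $Z_{12}=\sum_xW(x)U(x)=\mathcal F(\mathbb P,\mathbb Q)$ by (2). ∎

### C Proof of Theorem 3

Take the $u_i$ from the first row of the table, and let $\mathbb E$ denote expectation under the uniform distribution on $\mathcal X$. By Theorem 1 and (2),

$$
D^{0,0}(\mathbb P,\mathbb Q)=\frac12\sum_x\Big(\sum_iu_i(x)\Big)^2
=\frac{|\mathcal X|}{2}\sum_{i,j}\mathbb E\big[\,u_i\;\mathbb E[u_j\mid x_{C_i}]\,\big].
$$

The coordinates are independent, so $\mathbb E[u_j\mid x_{C_i}]$ is the average of $u_j$ over the variables in $C_j\setminus C_i$. It is a table on $C_i\cap C_j$, found by one scan of $C_j$. The outer expectation then takes one scan of $C_i$. There are at most $4n^2$ pairs $(i,j)$, and each scan involves at most $\omega+1$ variables. ∎

### D Proof of Theorem 4

Number the vertices by a perfect elimination ordering of $\mathcal H$, which takes time $O(n(\omega(\mathcal H)+1))$. Let $K_v$ be the clique formed by $v$ and its later neighbours. Starting from the list $\psi_1,\dots,\psi_m$, perform the following step for $v=1,\dots,n$:

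> Remove the tables whose scope contains $v$, multiply them two at a time, sum out $x_v$, and put the result back in the list.

We claim that before step $v$ the scopes are cliques with union $\{v,\dots,n\}$, and that the required sum equals

$$
\sum_{x_v,\dots,x_n}\ \prod_{\psi\text{ in the list}}\psi .
$$

This holds for $v=1$. If it holds for $v$, then every scope containing $v$ lies in $K_v$. The step therefore takes place inside $K_v$, the new scope is a clique, and the union of the scopes loses only $v$. The untouched tables do not depend on $x_v$, so the distributive law gives the claim for $v+1$. After step $n$ the list holds only constants, and their product is the required sum.

Each multiplication reduces the number of tables by one, and summing out leaves that number unchanged. There are thus $m-1$ multiplications and $n$ summations in all, each a scan over at most $\omega(\mathcal H)+1$ variables. Finally, if every table with nonempty scope is filed under the least vertex of its scope, then the tables needed at step $v$ are exactly those filed under $v$, so no search is required. The total time is $O((m+n)\,k^{\omega(\mathcal H)+1})$. ∎
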